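# Orthogonal Rank-r Tensor Approximation with One Orthonormal Factor: Convergence of the Unregularized High-Order Power Method and Its Limitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best rank-$r$ approximation of a tensor exists as soon as one factor matrix is required to be orthonormal. This paper analyzes the high-order power method for this problem without proximal terms, truncation, or rank assumptions at the limit. For every tensor, rank and starting point, the method with the polar update makes the weights converge, together with the non-orthogonal components of every term whose limiting weight is nonzero. For a generic tensor the approximating tensors converge from every starting point, under either the polar update or the exact block update. Their convergence is R-linear under a dimension condition met by all cubical formats, and for rank two in every format when no step breaks down. Two counterexamples delimit these results. For special tensors the approximating tensors can diverge. On an open set of $3\times3\times3$ tensors there are starting points from which the normalized components diverge.

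**Key words.** orthogonal low rank approximation, alternating least squares, high-order power method, polar decomposition, Łojasiewicz inequality, linear convergence

**AMS subject classifications.** 15A69, 41A50, 65K05, 90C26

## 1. Introduction

Let $T\in\mathbb R^{I_1\times\cdots\times I_k}$ be a real tensor. Throughout, $k\ge3$, every $I_\ell\ge2$, and $r\le n:=I_k$. We seek an approximation

$$T\approx\sum_{i=1}^r\lambda_i\,\mathbf u_i^{(1)}\otimes\cdots\otimes\mathbf u_i^{(k)}\tag{1.1}$$

in the Frobenius norm. The *components* $\mathbf u_i^{(\ell)}$ are unit vectors, and $\mathbf u_1^{(k)},\dots,\mathbf u_r^{(k)}$ are mutually orthogonal. Without orthogonality a best approximation need not exist [2].

For $r=1$, the high-order power method converges for every tensor [12], and it converges R-linearly for generic tensors [5].

For $r=2$, Wang and Chu [13] introduced an exact update of the orthogonal pair and asserted that all components converge for every tensor and starting point. Their argument needs the weights $\lambda_i$ to stay away from zero and the stationary points to be isolated. Neither property is automatic. Wang, Chu and Yu [14] treated general $r$ by a polar decomposition and stated global convergence for almost all tensors.

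Later work either adds a hypothesis or changes the method. The analyses in [3, 10, 15] use rank conditions on the matrices being orthogonalized, or shift terms. In particular, Yang [15] proves convergence of the unperturbed method when these matrices have full column rank at some cluster point.

The strongest rate results are due to Hu and Ye [6, 7, 16]. They prove generic R-linear convergence for a method that includes a proximal correction and deletes terms of small weight. To describe the dimensions involved, put

$$D:=\sum_{\ell<k}(I_\ell-1),\qquad m:=\max_{\ell<k}(I_\ell-1),\qquad D':=D-m .$$

For one orthonormal factor, the geometric result behind their rate [7, Proposition 4.4] assumes $r\le\min_\ell I_\ell$, $n\le D$ and $D'\ge2$.

The purpose of this paper is to determine what the original methods of [13, 14] do. We prove the following.

1. **Every tensor** (Theorem 4.1). Under the polar update, for every rank and starting point, the weighted products $\lambda_i\mathbf u_i^{(1)}\otimes\cdots\otimes\mathbf u_i^{(k-1)}$ converge along paths of finite length. Weights may vanish and the polar decompositions may be singular.

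2. **Generic tensors** (Theorem 5.5). Under either update, in every format, the right side of (1.1) converges from every starting point. The convergence is R-linear if
$$r\le D'+1\quad\text{and}\quad n+r-2\le D.\tag{1.2}$$
This condition holds for all $r\le n$ whenever two of $I_1,\dots,I_{k-1}$ are at least $n$. For $r=2$, the setting of [13], the convergence is R-linear in all the remaining formats too, provided no step breaks down.

3. **Limitations** (Theorems 6.1 and 6.3). For $r=2$ and both updates, genericity cannot be dropped from the convergence of the approximating tensors. Convergence of all components fails, from suitable starting points, on a nonempty open set of tensors. Thus the assertion of [13] is false as stated, and that of [14] cannot be read as convergence of all components from every starting point.

Two ideas are borrowed. The use of the Łojasiewicz inequality without control of the steps in an exactly optimized block is familiar from difference-of-convex programming [9] and alternating projections [17]. The exclusion of singular stationary points by counting dimensions follows the strategy of [7, 16]. Here the count must also handle vanishing weights, since no term is ever deleted.

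Section 2 describes the method, and Section 3 estimates the objective values. Section 4 treats arbitrary tensors and Section 5 generic ones. The counterexamples are in Section 6.

## 2. Orthogonal rank-r approximation

### 2.1. The objective function

Write $T\circledast_\ell S\in\mathbb R^{I_\ell}$ for the contraction of $T$ with $S$ in all modes except $\ell$. Let $\mathbb E:=\mathbb R^{I_1\times\cdots\times I_{k-1}}$, and define $A:\mathbb E\to\mathbb R^n$ by $AX=T\circledast_kX$. Abbreviate

$$X_i:=\mathbf u_i^{(1)}\otimes\cdots\otimes\mathbf u_i^{(k-1)},\qquad \mathbf w_i:=\mathbf u_i^{(k)},\qquad W:=[\mathbf w_1,\dots,\mathbf w_r].$$

The components with $\ell<k$ are called *free*. The feasible tuples $z$ of components form a compact analytic manifold $\mathcal M_r$.

For fixed $z$ the optimal weights are $\lambda_i(z)=\langle AX_i,\mathbf w_i\rangle$. Define the *approximant* and the objective by

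$$\widehat T(z):=\sum_i\lambda_i(z)X_i\otimes\mathbf w_i,\qquad \phi(z)=\phi_r(z):=\sum_i\lambda_i(z)^2=\|T\|^2-\|T-\widehat T(z)\|^2 .$$

We write $\nabla\phi$ for the Riemannian gradient. The spectral norm of $T$, which is the largest possible value of $|\lambda_i|$, is denoted by $\sigma$.

### 2.2. The iteration

**Algorithm 1.** Given $z_0\in\mathcal M_r$, obtain $z_{p+1}$ from $z_p$ as follows.

1. For $\ell=1,\dots,k-1$ and each $i$, choose a unit vector $\mathbf u^{(\ell)}_{i,[p+1]}$ and $\lambda_i^{(\ell)}\ge0$ with
$$\lambda_i^{(\ell)}\mathbf u^{(\ell)}_{i,[p+1]}=T\circledast_\ell\Big(\bigotimes_{j<\ell}\mathbf u^{(j)}_{i,[p+1]}\otimes\bigotimes_{j>\ell}\mathbf u^{(j)}_{i,[p]}\Big).$$
2. Put $\mathbf v_i=AX_{i,[p+1]}$, $V_{p+1}=[\mathbf v_1,\dots,\mathbf v_r]$, and $\mu_{i,[p+1]}=\langle\mathbf v_i,\mathbf w_{i,[p]}\rangle=\lambda_i^{(k-1)}$.
3. Apply one of two rules, the same in every sweep.
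   - **(P)** $W_{p+1}$ is an orthonormal polar factor of $B_{p+1}:=V_{p+1}\operatorname{diag}(\mu_{[p+1]})$.
   - **(E)** $W_{p+1}$ maximizes $\sum_i\langle\mathbf v_i,\mathbf w_i\rangle^2$ subject to $W^\top W=I$.

Signs are chosen so that $\lambda_{i,[p+1]}:=\lambda_i(z_{p+1})\ge0$. Under (P) this is automatic if $\mu_i>0$, and the sign of $\mathbf w_i$ is free if $\mu_i=0$.

A *run* is any sequence so generated, with arbitrary choices at ambiguous steps. It is *regular* if no step breaks down, meaning that all $\lambda_i^{(\ell)}$ are positive and all $V_p$ have rank $r$. Regularity is assumed only where stated.

Rule (P) is the method of [14]. For $r=2$, rule (E) is the method of [13], as the next lemma shows. The eigenvector description is classical in quantum detection theory [4].

**Lemma 2.1.** *Let $r=2$ and let $\mathbf v_1,\mathbf v_2$ be independent. Then (E) has a unique outcome. The vectors $\mathbf w_1,\mathbf w_2$ are unit eigenvectors of $H=\mathbf v_1\mathbf v_1^\top-\mathbf v_2\mathbf v_2^\top$ for its positive and its negative eigenvalue, respectively. They are the normalizations of $\mathbf v_1-t\mathbf v_2$ and $\mathbf v_2-t\mathbf v_1$, where $|t|<1$ and $(1+t^2)\langle\mathbf v_1,\mathbf v_2\rangle=t(\|\mathbf v_1\|^2+\|\mathbf v_2\|^2)$.*

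*Proof.* By Bessel's inequality the objective is at most $\|\mathbf v_2\|^2+\mathbf w_1^\top H\mathbf w_1$, with equality exactly when $\mathbf v_2\in\operatorname{span}W$. The matrix $H$ has one positive and one negative eigenvalue, and $\mathbf v_2$ is not an eigenvector for the positive one. This determines $\mathbf w_1$ and then $\mathbf w_2$ up to sign. Both weights are nonzero, so the signs are determined too. The last statement follows by substitution. ∎

## 3. Convergence of objective values

Fix a run and put $\Delta_p:=\phi(z_{p+1})-\phi(z_p)$. In the sweep starting from $z_p$, $p\ge1$, set $\lambda_i^{(0)}:=\lambda_{i,[p]}$ and

$$\delta\mathbf u_i^{(\ell)}:=\mathbf u^{(\ell)}_{i,[p+1]}-\mathbf u^{(\ell)}_{i,[p]},\qquad g_{i\ell}:=\big\|\lambda_i^{(\ell)}\mathbf u^{(\ell)}_{i,[p+1]}-\lambda_i^{(\ell-1)}\mathbf u^{(\ell)}_{i,[p]}\big\|\qquad(\ell<k).$$

**Lemma 3.1.** *Under either rule,*

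$$\sum_{i,\ell}g_{i\ell}^2\le\Delta_p,\qquad\lambda_{i,[p]}\|\delta\mathbf u_i^{(\ell)}\|\le\sqrt2\,g_{i\ell}.\tag{3.1}$$

*Under (P), moreover,*

$$\sum_{i,\ell}g_{i\ell}^2+\|\lambda_{[p+1]}-\mu_{[p+1]}\|^2\le\Delta_p.\tag{3.2}$$

*Proof.* Let $c=\langle\mathbf u^{(\ell)}_{i,[p+1]},\mathbf u^{(\ell)}_{i,[p]}\rangle$. Step 1 gives $\lambda_i^{(\ell-1)}=c\lambda_i^{(\ell)}$. Thus $\lambda_i^{(\ell)}$ is nondecreasing in $\ell$, and

$$g_{i\ell}^2=(\lambda_i^{(\ell)})^2(1-c^2)=(\lambda_i^{(\ell)})^2-(\lambda_i^{(\ell-1)})^2 .$$

If $\lambda_{i,[p]}>0$, then $c>0$ and $\|\delta\mathbf u_i^{(\ell)}\|^2=2(1-c)\le2(1-c^2)$. This proves the second inequality of (3.1).

Write $\lambda=\lambda_{[p+1]}$ and $\mu=\mu_{[p+1]}$. Summation gives $\Delta_p=\sum g_{i\ell}^2+\|\lambda\|^2-\|\mu\|^2$. Under (E), $\|\lambda\|\ge\|\mu\|$ because $W_p$ is feasible. Under (P), $W_{p+1}$ maximizes $\langle W,B_{p+1}\rangle$, so $\langle\mu,\lambda\rangle\ge\|\mu\|^2$. Hence $\|\lambda\|^2-\|\mu\|^2\ge\|\lambda-\mu\|^2$. ∎

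In particular $\phi(z_p)$ increases to a limit $\phi_*$. The lemma gives no bound on $W_{p+1}-W_p$. None is needed if the gradient is evaluated immediately after the orthogonal update.

**Lemma 3.2.** *For $p\ge2$, $\ \|\nabla\phi(z_p)\|^2\le8k^2\sigma^2(\Delta_{p-1}+\Delta_p)$. Consequently every cluster point is stationary.*

*Proof.* For $\ell<k$, the $(i,\ell)$ block of the gradient is

$$2\lambda_{i,[p]}\,\Pi\Big(T\circledast_\ell\bigotimes_{j\ne\ell}\mathbf u^{(j)}_{i,[p]}\Big),$$

where $\Pi$ projects onto the orthogonal complement of $\mathbf u^{(\ell)}_{i,[p]}$. The contraction here differs from the one in step 1 by at most $\sigma\sum_{j<\ell}\|\delta\mathbf u_i^{(j)}\|$. The projection of the one in step 1 has norm $g_{i\ell}$. By (3.1), the block has norm at most $2\sqrt2\,\sigma\sum_jg_{ij}$. The free blocks therefore contribute at most $8(k-1)^2\sigma^2\Delta_p$ to $\|\nabla\phi\|^2$.

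Under (E) the $W$ block vanishes. Under (P) it is the tangential part of $2V_p\operatorname{diag}(\lambda_{[p]})$. The matrix $B_p$ is $W_p$ times a symmetric matrix, so its tangential part is zero. By (3.2), the block has norm at most $2\sigma\|\lambda_{[p]}-\mu_{[p]}\|\le2\sigma\sqrt{\Delta_{p-1}}$. ∎

**Lemma 3.3.** *For every run there is $\gamma>0$ with $\sum_{q\ge p}\sqrt{\Delta_q}=O(p^{-\gamma})$. If $\phi_*-\phi(z_p)=O(\|\nabla\phi(z_p)\|^2)$, these tails decay geometrically.*

*Proof.* Let $e_p=\phi_*-\phi(z_p)$. We may assume $e_p>0$ for all $p$.

The Łojasiewicz gradient inequality [11] states that an analytic function satisfies $|\phi-\phi(z_*)|^\theta\le C\|\nabla\phi\|$ near any point $z_*$, for some $\theta<1$. By compactness of the level set $\{\phi=\phi_*\}$, one exponent $\theta\in(\frac12,1)$ works at $z_p$ for all large $p$. Lemma 3.2 then gives

$$e_{p+1}^{2\theta}\le C(e_{p-1}-e_{p+1}).\tag{3.3}$$

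Put $\beta=2\theta-1\in(0,1)$. If $e_{p+1}\ge e_{p-1}/2$, then

$$e_{p+1}^{-\beta}-e_{p-1}^{-\beta}\ge\beta e_{p-1}^{-2\theta}(e_{p-1}-e_{p+1})\ge\beta/(4C).$$

Otherwise the same difference is at least $(2^\beta-1)e_1^{-\beta}$. Hence $e_p=O(p^{-1/\beta})$. By the Cauchy–Schwarz inequality,

$$\sum_{q=p}^{2p-1}\sqrt{\Delta_q}\le\sqrt{pe_p}=O(p^{-\gamma}),\qquad\gamma=\tfrac12(\beta^{-1}-1)>0.$$

Summing over dyadic blocks proves the first claim. Under the additional hypothesis, (3.3) holds with $\theta=\frac12$, so $e_{p+1}\le\frac C{1+C}e_{p-1}$. ∎

## 4. Convergence of iterates

A sequence has *finite length* if the norms of its increments are summable. Let $Y_p$ be the matrix whose $i$th column is the vectorization of $\lambda_{i,[p]}X_{i,[p]}$. Then $\widehat T(z_p)$ unfolds to $Y_pW_p^\top$.

**Theorem 4.1.** *Let $T$ be any tensor, and consider any run under rule (P).*

*(a) The sequence $Y_p$ has finite length, and its limit satisfies $\|Y_p-Y_*\|=O(p^{-\gamma})$ for some $\gamma>0$. In particular every weight converges.*

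*(b) If the $i$th weight has a nonzero limit, the free components of the $i$th term have finite length.*

*(c) $W_p\mathbf y$ converges for every $\mathbf y\perp\ker(AY_*)$. Thus the approximants converge if $\operatorname{rank}AY_*=\operatorname{rank}Y_*$, and all components converge if $\operatorname{rank}AY_*=r$.*

*Proof.* Changing one free component at a time gives

$$\|\mu_{i,[p+1]}X_{i,[p+1]}-\lambda_{i,[p]}X_{i,[p]}\|\le\sum_\ell g_{i\ell}.$$

With (3.2) this yields $\|Y_{p+1}-Y_p\|^2\le k\Delta_p$, so (a) follows from Lemma 3.3. Part (b) follows from (3.1) and the same lemma.

Since $\lambda_{[p]}-\mu_{[p]}\to0$, we have $B_p\to B_*:=AY_*$. Every polar factor satisfies $B_p=W_pS_p$, where $S_p=(B_p^\top B_p)^{1/2}$ tends to $S_*=(B_*^\top B_*)^{1/2}$. Hence $W_pS_*\to B_*$, and the range of $S_*$ is $(\ker B_*)^\perp$. If the two ranks agree, this range is the row space of $Y_*$, so $Y_*W_p^\top$ and $Y_pW_p^\top$ converge. If the rank is $r$, then $W_p$ converges and (b) applies to every term. ∎

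For rank two there is a simple condition under which the assertion of [13] is valid.

**Corollary 4.2.** *Let $r=2$ and let $T$ be any tensor. If a run under either rule reaches a value $\phi(z_p)>\sigma^2$, then all components have finite length and converge to a stationary point.*

*Proof.* Each weight is at most $\sigma$, so both weights eventually stay away from zero. By (3.1) and Lemma 3.3, the free components and $V_p$ have finite length. If $\lim V_p$ had rank at most one, Bessel's inequality would give $\phi_*\le\sigma^2$. So its rank is two.

Under (E), $W_p$ is a smooth function of $V_p$ near this limit, by Lemma 2.1. Under (P), $B_p$ has finite length by Theorem 4.1 and (3.2), its limit has rank two, and $W_p$ is a smooth function of $B_p$ near that limit. ∎

## 5. Convergence of approximants

Let $N=\prod_\ell I_\ell$. A property is *generic* if it holds for all $T$ outside a semialgebraic set of dimension less than $N$.

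We use the standard dimension theory of semialgebraic sets and the following *selection principle* [1]. If a semialgebraic set of pairs $(T,z)$ projects onto a set of tensors with nonempty interior, then it contains the graph of a $C^1$ map $T\mapsto z(T)$ on a nonempty open set.

### 5.1. Preparatory lemmas

**Lemma 5.1.** *For generic $T$, stationary points with the same objective value have the same approximant.*

*Proof.* Otherwise we can select, on an open set, $C^1$ families of stationary points $z(T),z'(T)$ with equal values and different approximants. By stationarity, the gradient of $T\mapsto\phi(z(T))$ is the partial gradient with respect to $T$, namely $2\widehat T(z(T))$. The same holds for $z'$. Equal functions have equal gradients, a contradiction. ∎

Let $\mathcal S\subset\mathbb E$ be the $D$-dimensional manifold of unit rank-one tensors. It is finitely covered by the product of spheres, so for local questions we may regard $X_i\in\mathcal S$ as the variable. For $X=\bigotimes\mathbf x^{(\ell)}\in\mathcal S$, define

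$$\mathcal T_X:=\sum_{\ell<k}\mathbf x^{(1)}\otimes\cdots\otimes\mathbb R^{I_\ell}\otimes\cdots\otimes\mathbf x^{(k-1)} .$$

This space has dimension $D+1$. It is spanned by $X$ and the tangent space of $\mathcal S$ at $X$.

**Lemma 5.2.** *Let $E\subset\mathbb E$ be a subspace of dimension $d$, and let $s\ge1$. The set $\{X\in\mathcal S:\dim(E\cap\mathcal T_X)=s\}$ has codimension at least $D'-d+s$. The bound improves by one if $m\ge2$ and $E$ contains a tensor of rank greater than one.*

*Proof.* Fix $Q\ne0$ and consider the $X$ with $Q\in\mathcal T_X$. Write

$$Q=cX+\sum_{\ell\in L}\mathbf x^{(1)}\otimes\cdots\otimes\mathbf h^{(\ell)}\otimes\cdots\otimes\mathbf x^{(k-1)},\qquad0\ne\mathbf h^{(\ell)}\perp\mathbf x^{(\ell)} .$$

If $|L|\le1$, then $Q$ has rank one, and $X$ shares all but at most one component with it up to scale. Such $X$ form a set of dimension at most $m$.

If $|L|\ge2$, take $\ell\in L$. The mode-$\ell$ unfolding of $Q$ has rank two, with column space $\operatorname{span}(\mathbf x^{(\ell)},\mathbf h^{(\ell)})$. So $\mathbf x^{(\ell)}$ lies on a circle determined by $Q$, and it fixes the direction of $\mathbf h^{(\ell)}$. Contracting $Q$ with $\mathbf h^{(\ell)}$ then gives the other components of $X$ up to sign. Hence, when $Q$ has rank greater than one, the $X$ form a set of dimension at most $1\le m$.

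The pairs $(Q,X)$ with $Q$ a unit element of $E\cap\mathcal T_X$ thus form a set of dimension at most $d-1+m$. Under the additional hypotheses, the unit rank-one elements of $E$ form a set of dimension at most $d-2$, and the bound becomes $\max(d-2+m,d)=d-2+m$. Over each $X$ in the lemma the fiber has dimension $s-1$. Subtraction gives both claims. ∎

For $1\le\rho\le r$, let $\mathcal P=(\mathbb R\setminus\{0\})^\rho\times\mathcal M_\rho$, with the weights now independent variables. Define

$$\Theta(\lambda,z)=\sum_{i\le\rho}\lambda_iX_i\otimes\mathbf w_i=YW^\top,\qquad\psi=\|T-\Theta\|^2=\|T\|^2-\phi_\rho(z)+\|\lambda-\lambda(z)\|^2 .$$

Critical points of $\psi$ correspond to stationary points of $\phi_\rho$ with nonzero weights. The correspondence preserves nondegeneracy of the Hessian. The critical points are those where $T-\Theta\perp\operatorname{im}d\Theta$.

Write $\dot W=W\Omega+W_\perp Z$, where $\Omega$ is skew-symmetric and $[W,W_\perp]$ is orthogonal. Then

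$$d\Theta=(\dot Y-Y\Omega)W^\top+YZ^\top W_\perp^\top,\tag{5.1}$$

and the $i$th column of $\dot Y$ ranges freely over $\mathcal T_{X_i}$.

Call a stationary point of $\phi_\rho$ *proper* if its weights are nonzero and $X_1,\dots,X_\rho$ are linearly independent. Note that for $r=2$, condition (1.2) fails exactly when $n>D$.

**Lemma 5.3.** *Assume (1.2) or $r=2$. For generic $T$ and every $\rho\le r$:*

*(a) every proper stationary point of $\phi_\rho$ is nondegenerate, and $d\Theta$ is injective there if $\rho<r$;*

*(b) under (1.2), every stationary point of $\phi_\rho$ with nonzero weights is proper.*

*Proof.* **Step 1: generically, $\ker\operatorname{Hess}\psi\subset\ker d\Theta$ at every critical point.** Otherwise select a $C^1$ family $\omega(T)$ of critical points violating the inclusion. Differentiating the critical point equation in a direction $\dot T$, in local coordinates, gives

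$$(\operatorname{Hess}\psi)\,\dot\omega=2\,d\Theta^\top\dot T.$$

A null vector $\xi$ of the Hessian then has $d\Theta\,\xi\perp\dot T$ for every $\dot T$. Thus $d\Theta\,\xi=0$, a contradiction.

**Step 2: the kernel of $d\Theta$.** Put

$$E_j=\operatorname{span}(X_1,\dots,X_{j-1}),\qquad d_j=\dim E_j,\qquad s_j=\dim(E_j\cap\mathcal T_{X_j}).$$

Let $\epsilon_j=1$ if $X_j\in E_j$, and $\epsilon_j=0$ otherwise.

By (5.1), the kernel is described by two independent conditions. The first is $YZ^\top=0$, whose solution space has dimension $(n-\rho)\sum_j\epsilon_j$. The second is that the $j$th column of $Y\Omega$ lie in $\mathcal T_{X_j}$ for every $j$.

Let $K_j$ be the space of such $\Omega$ that are supported in the leading $j\times j$ block. The map $\Omega\mapsto(\Omega_{ij})_{i<j}$ on $K_j$ has kernel $K_{j-1}$. Its image lies in $\{\mathbf c:\sum_{i<j}c_i\lambda_iX_i\in\mathcal T_{X_j}\}$, which has dimension $s_j+\sum_{i<j}\epsilon_i$. Adding these bounds gives

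$$\dim\ker d\Theta\le\sum_jb_j,\qquad b_j:=s_j+\epsilon_j(n-j).$$

**Step 3: counting.** Partition $\mathcal P$ according to the values of all $s_j$ and $\epsilon_j$. If (1.2) fails, consider only the pieces where every $\epsilon_j=0$. The pairs $(\omega,T)$ with $\omega$ a critical point in a piece $\Sigma$ form a set of dimension at most

$$N-\operatorname{codim}\Sigma+\sum_jb_j.$$

So a generic $T$ has no critical point in $\Sigma$ if $\operatorname{codim}\Sigma>\sum_jb_j$.

Choose $X_1,X_2,\dots$ in turn. The codimension of $\Sigma$ is at least the sum of the following lower bounds for the codimension of the admissible $X_j$.

- If $s_j=0$, then $b_j=0$, and we use the bound $0$.
- If $\epsilon_j=1$, we use $D-d_j+1$. By (1.2) this is at least $n$. It exceeds $b_j$, because $s_j\le j-1$.
- If $\epsilon_j=0$ and $s_j\ge1$, Lemma 5.2 gives $D'-d_j+s_j$. Since $d_j\le r-1\le D'$, this is at least $b_j$. It exceeds $b_j$ unless $j=\rho=r=D'+1$.

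Only two kinds of pieces remain. On the first, all $s_j=0$. There $d\Theta$ is injective, and Step 1 gives nondegeneracy. On the second, $\rho=r=D'+1$, all $\epsilon_j=0$, and only $s_r$ is nonzero.

If $r\ge3$, the second kind is excluded as well. Indeed, (1.2) gives $m=D-D'\ge r-1\ge2$. Since $s_2=0$, the tensors $X_1,X_2$ have nonparallel components in at least two modes, so $X_1+X_2\in E_r$ has rank two. The improved bound of Lemma 5.2 therefore applies at $j=r$.

**Step 4: the case $\rho=r=2$, $D'=1$.** Here $k=3$, and $X_1,X_2$ share exactly one component. After exchanging modes if necessary, $\lambda_iX_i=\mathbf a\otimes\mathbf b_i$ with $\mathbf b_1,\mathbf b_2$ independent. The piece has codimension at least one, and $\dim\ker d\Theta\le1$.

Rotating $[\mathbf b_1,\mathbf b_2]$ and $[\mathbf w_1,\mathbf w_2]$ by the same angle leaves $\Theta$ fixed, so the velocity $\xi$ of this rotation spans the kernel. By Step 1, degeneracy forces $(\operatorname{Hess}\psi)\xi=0$.

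Take a unit vector $\mathbf a'\perp\mathbf a$. Turning the first component of the first term toward $\mathbf a'$ changes $\psi$ at the rate $-2\langle T-\Theta,\mathbf a'\otimes\mathbf b_1\otimes\mathbf w_1\rangle$. Differentiating this rate along the rotation shows that degeneracy implies

$$T-\Theta\ \perp\ \mathbf a'\otimes(\mathbf b_2\otimes\mathbf w_1+\mathbf b_1\otimes\mathbf w_2).$$

The tensor on the right is not in $\operatorname{im}d\Theta$, since contraction with $\mathbf a'$ maps that image into $\operatorname{span}(\mathbf b_1\otimes\mathbf w_1,\mathbf b_2\otimes\mathbf w_2)$. This is one more independent linear condition on $T$. The degenerate pairs therefore form a set of dimension at most $N-1$. ∎

The next lemma controls the terms of weight zero.

**Lemma 5.4.** *Assume (1.2) or $r=2$. For generic $T$, the following hold at every proper stationary point of $\phi_\rho$ with $1\le\rho<r$. Here $E=\operatorname{span}(X_1,\dots,X_\rho)$ and $G=\operatorname{span}(\mathbf w_1,\dots,\mathbf w_\rho)$.*

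*(a) For $1\le s\le r-\rho$, zero is a regular value of the map $(X_i',\mathbf w_i')_{i\le s}\mapsto(\langle AX_i',\mathbf w_i'\rangle)_{i\le s}$, defined for $X_i'\in\mathcal S\setminus E$ and orthonormal $\mathbf w_i'\in G^\perp$.*

*(b) Under (1.2), no unit vector $\mathbf w\in G^\perp$ is orthogonal to $A\mathcal T_X$ for an $X\in\mathcal S\cap E$.*

*(c) If $r=2$ and $n>D$, then $A$ is injective on $\mathcal T_{X_1}$.*

*Proof.* By Lemma 5.3 we may restrict attention to pairs $(\omega,T)$ where $\omega$ is critical and $d\Theta$ is injective. They form a set of dimension at most $N$.

Fix $\omega$. By (5.1), $\operatorname{im}d\Theta$ contains $E\otimes G^\perp$ and is orthogonal to $E^\perp\otimes G^\perp$. The first fact gives $AE\subset G$. The second shows that the block $C:E^\perp\to G^\perp$ of $A$ is unconstrained as $T$ ranges over the affine space of tensors for which $\omega$ is critical. With $\Pi$ the projection onto $E^\perp$,

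$$\langle AX,\mathbf w\rangle=\langle C\Pi X,\mathbf w\rangle\qquad(\mathbf w\in G^\perp).$$

It suffices to prove each assertion for almost every $C$. The violating pairs then form a semialgebraic set of dimension less than $N$.

(a) The tensors $\Pi X_i'\otimes\mathbf w_i'$ are nonzero and orthogonal. Hence the map is a submersion when $C$ is included among the variables. The parametric transversality theorem [8, Chapter 3] shows that zero is a regular value for almost every fixed $C$.

(b) The pairs $(X,\mathbf w)$ form a set of dimension at most $(\rho-1)+(n-\rho-1)=n-2$. Each imposes $\dim\Pi\mathcal T_X\ge D+1-\rho\ge n$ independent linear conditions on $C$. So almost every $C$ admits no such pair.

(c) The space $\Pi\mathcal T_{X_1}$ has dimension $D\le n-1=\dim G^\perp$, so almost every $C$ is injective on it. Also $AX_1=\lambda_1\mathbf w_1\ne0$. ∎

### 5.2. The generic case

**Theorem 5.5.** *For generic $T$, every run of Algorithm 1 under either rule has the following properties.*

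*(a) The approximants converge to the approximant $\widehat T_*$ of a stationary point, at a rate $O(p^{-\gamma})$ for some $\gamma>0$.*

*(b) Suppose that (1.2) holds, or that $r=2$ and the run is regular. Then $\widehat T(z_p)$, $\phi(z_p)$ and $\nabla\phi(z_p)$ converge R-linearly.*

*(c) In the situation of (b), suppose that each weight either tends to zero or eventually stays away from zero, as is always the case under (P). Then all $k$ components of every term of the second kind converge R-linearly.*

*Proof.* (a) All cluster points are stationary and have value $\phi_*$. By Lemma 5.1 they have the same approximant $\widehat T_*$, so $\widehat T(z_p)\to\widehat T_*$.

On the compact set $\mathcal M_r$, the continuous semialgebraic function $\|\widehat T-\widehat T_*\|$ vanishes wherever $\|\nabla\phi\|+|\phi-\phi_*|$ does. It is therefore bounded by a constant times a positive power of the latter [1, Corollary 2.6.7]. Lemmas 3.2 and 3.3 give the rate.

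(b) The case $\phi_*=0$ is trivial. Otherwise let $z_*$ be a cluster point, numbered so that exactly its first $\rho\ge1$ weights are nonzero. Let $\pi:\mathcal M_r\to\mathcal M_\rho$ be the submersion that keeps these terms, and let $h=(\lambda_{\rho+1},\dots,\lambda_r)$. Then

$$\phi=\phi_\rho\circ\pi+\|h\|^2,\qquad h(z_*)=0,$$

so $\pi(z_*)$ is stationary for $\phi_\rho$.

*Claim: $\pi(z_*)$ is proper, and the restriction of $h$ to the fiber of $\pi$ is a submersion at $z_*$.*

First assume (1.2). Properness is Lemma 5.3(b). Suppose a nontrivial combination $\sum_{i>\rho}c_i\,d\lambda_i$ vanishes on the fiber at $z_*$. Whenever $c_i\ne0$, varying $X_i$ and using $\lambda_i=0$ gives $\mathbf w_i\perp A\mathcal T_{X_i}$. So $X_i\notin E$ by Lemma 5.4(b). The terms with $c_i\ne0$ then contradict Lemma 5.4(a).

Now let $r=2$ and $n>D$, with the run regular. If $X_2\ne\pm X_1$ at $z_*$, properness is clear and Lemma 5.4(a) gives the rest of the claim.

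Suppose instead that $X_2=\pm X$, where $X=X_1$. Then $\widehat T_*=\sqrt{\phi_*}\,X\otimes\mathbf g$ for a unit vector $\mathbf g\in\operatorname{span}W$. The pair $(X,\mathbf g)$ is stationary for $\phi_1$. We know this if $\rho=1$. If $\rho=2$, it follows from (5.1), which gives

$$T-\widehat T_*\ \perp\ \mathcal T_X\otimes\operatorname{span}W+X\otimes\mathbb R^n.\tag{5.2}$$

By Lemma 5.4(c), $A$ is injective on $\mathcal T_X$.

Regularity gives $\operatorname{span}W_p=A\operatorname{span}(X_{1,[p]},X_{2,[p]})$. Along a subsequence tending to $z_*$, the normalized secants $X_{1,[p]}\mp X_{2,[p]}$ converge to a unit tangent vector $Q$ of $\mathcal S$ at $X$. The vectors $AX$ and $AQ$ are independent and lie in $\operatorname{span}W$. Hence $\operatorname{span}W\subset A\mathcal T_X$.

If $\rho=2$, then by (5.2) a unit vector of $\operatorname{span}W$ orthogonal to $\mathbf g$ is orthogonal to $A\mathcal T_X$, which is impossible. So $\rho=1$. Since $\mathbf w_2\in A\mathcal T_X$ and $\lambda_2=0$, the derivative of $\lambda_2$ with respect to $X_2$ is nonzero. This proves the claim.

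Take coordinates $y$ on $\mathcal M_\rho$ centered at $\pi(z_*)$. By the claim, $(y,h)$ extends to a coordinate system at $z_*$, in which $\phi=\phi_\rho(y)+\|h\|^2$. By Lemma 5.3(a), $\phi_\rho$ has a nondegenerate critical point at $y=0$. So near $z_*$,

$$\|y\|+\|h\|\le C\|\nabla\phi\|,\qquad|\phi-\phi_*|\le C\|\nabla\phi\|^2,\qquad\|\widehat T-\widehat T_*\|\le C\|\nabla\phi\|.\tag{5.3}$$

Finitely many such neighborhoods cover the cluster set, and their union contains $z_p$ for all large $p$. Lemmas 3.3 and 3.2 now prove (b).

(c) Let the terms of the second kind be the first $\rho$. By (3.1), their free components converge R-linearly. By the claim, the limits of $X_1,\dots,X_\rho$ are independent. By (5.3), the other weights decay R-linearly. Hence $\sum_{i\le\rho}X_{i,[p]}\otimes\lambda_{i,[p]}\mathbf w_{i,[p]}$ converges R-linearly. By independence, so does each $\lambda_{i,[p]}\mathbf w_{i,[p]}$, and therefore each $\mathbf w_{i,[p]}$. ∎

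**Remark 5.6.** Suppose $r\le\min_\ell I_\ell$, $n\le D$ and $D'\ge2$. Then [7, Proposition 4.4] states that, for generic $T$, all factor matrices have full column rank at every stationary point with nonzero weights. That result can replace (1.2) in our proof. It gives $\mathcal S\cap E=\{\pm X_i\}$ and $E\cap\mathcal T_{X_i}=\mathbb RX_i$. Thus all $s_j$ vanish in Lemma 5.3, and the count in Lemma 5.4(b) becomes $n-\rho-1<D$. So parts (b) and (c) of Theorem 5.5 extend to this range.

## 6. Two counterexamples

In this section $r=2$. We write $T(\mathbf a,\mathbf b,\mathbf w)$ for the trilinear form of a third-order tensor, and number coordinates from $0$. The runs constructed are regular, so each step is uniquely determined.

### 6.1. Divergent approximants

**Theorem 6.1.** *For every $k\ge3$ there are a tensor of order $k$ and a regular run, common to rules (P) and (E), whose approximants diverge. Both weights tend to $1/\sqrt2$, and all free components converge.*

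*Proof.* It suffices to treat $k=3$. Further free modes can be added by tensoring with fixed unit vectors and starting at those vectors.

For small $h>0$, define a trilinear form on $(\mathbb R^2)^3$ by

$$F(a,b,c)=a_0b_0c_0-2h\,a_1b_1c_0+\sqrt h\,(a_1b_0+a_0b_1)c_1,$$

and define $T\in\mathbb R^{4\times4\times3}$ by

$$T\big((a,a'),(b,b'),(c,\omega)\big)=F(a,b,c)+F(a',b',c)+h^2\omega\,(a_1b_1-a_1'b_1').$$

Let $a,b$ be the normalizations of $(1,\xi),(1,\eta)$, where $\xi,\eta$ are small and $\xi\eta\ne0$. Give the first term the free components $(a,0),(b,0)$, and the second term $(0,a),(0,b)$. Then

$$\mathbf v_{1,2}=(fc,\ \pm sq),\qquad fc=F(a,b,\cdot),\quad\|c\|=1,\quad f>0,\quad q=h^2|a_1b_1|,\quad s=\operatorname{sign}(\xi\eta).$$

The vectors $\mathbf w_{1,2}=(c,\pm s)/\sqrt2$ span the same plane as $\mathbf v_1,\mathbf v_2$, and

$$W^\top V=\frac1{\sqrt2}\begin{bmatrix}f+q&f-q\\f-q&f+q\end{bmatrix}\succ0 .$$

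So $W$ is the outcome of (P) whenever $\mu_1=\mu_2>0$. By Lemma 2.1 it is also the outcome of (E).

Start a sweep from such a state. The vector $c$ is proportional to $(1,\zeta)$, where $\zeta=\sqrt h(\xi+\eta)/(1-2h\xi\eta)$. Both terms undergo the same update, so $\mu_1=\mu_2>0$. The new parameters are

$$\xi^+=\frac{\nu\eta+\sqrt h\,\zeta}{1+\sqrt h\,\eta\zeta},\qquad\eta^+=\frac{\nu\xi^++\sqrt h\,\zeta}{1+\sqrt h\,\xi^+\zeta},\qquad\nu=-2h+sh^2\sqrt{1+\zeta^2}.$$

For each fixed $s=\pm1$, these formulas define a smooth map $\Phi_s$ near the origin, with

$$\Phi_s(0)=0,\qquad d\Phi_s(0)=h\begin{bmatrix}1&-1\\1&1\end{bmatrix}+O(h^2).$$

Fix $h$ small. On a sufficiently small disk about the origin, both maps are local diffeomorphisms, at least halve the norm, and advance the polar angle by an amount in $(\pi/8,3\pi/8)$.

The preimages of the coordinate axes under all finite compositions of $\Phi_{\pm1}$ form a null set. Start in the disk and outside this set. The run is then regular, and $(\xi_p,\eta_p)$ tends to zero while visiting every open quadrant infinitely often. So $s$ takes both values infinitely often.

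The products $X_{i,[p]}$ converge to orthogonal tensors $X_1,X_2$, and both weights tend to $1/\sqrt2$. The approximants have the two distinct cluster points $\frac12[(X_1+X_2)\otimes\mathbf e_0\pm(X_1-X_2)\otimes\mathbf e_2]$. ∎

### 6.2. Divergent components on an open set of tensors

We next construct a run in which one weight tends to zero while its components jump between two positions. The sweep is singular at the limiting positions, so we treat it as an implicit recurrence. The following lemma is a version of the classical Lyapunov–Perron argument.

**Lemma 6.2.** *Let $\Phi:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ be smooth near the origin, with $\Phi(0,0)=0$. Put $P(t)=\partial_1\Phi(0,0)+t\,\partial_2\Phi(0,0)$. Suppose that $\det P\not\equiv0$, and that $P(\kappa)\zeta=0$ for some $\kappa\in(0,1)$ and $\zeta\in\mathbb R^d$. Then for small $\varepsilon>0$ the recurrence $\Phi(Z_q,Z_{q+1})=0$ has a solution $Z_q=\varepsilon\kappa^q(\zeta+o(1))$.*

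*Proof.* Choose $\vartheta\in(\kappa^2,\kappa)$ such that $P$ is invertible on the circle $|t|=\vartheta$. There $P(t)^{-1}=\sum_{j\in\mathbb Z}C_jt^j$, with $\sum_j\|C_j\|\vartheta^j<\infty$.

Give sequences $(g_q)_{q\ge0}$ the norm $\sup_q\vartheta^{-q}\|g_q\|$. Then $(Rg)_q=\sum_{j\ge-q}C_jg_{q+j}$ defines a bounded right inverse of the linearized recurrence.

Let $\Gamma$ be $\Phi$ minus its linear part, and write $Z_q=\varepsilon\kappa^q\zeta+g_q$. It suffices to solve

$$g=-R\big(\Gamma(Z_q,Z_{q+1})\big)_{q\ge0}.$$

On the ball $\|g\|\le\varepsilon$, the right side has norm $O(\varepsilon^2)$, because $\kappa^2<\vartheta$. Its Lipschitz constant is $O(\varepsilon)$. The contraction principle gives the solution. ∎

**Theorem 6.3.** *There is a nonempty open set of tensors in $\mathbb R^{3\times3\times3}$ with the following property. For each tensor in the set and each of the rules (P) and (E), there is a regular run in which none of the three components of the second term converges, even up to sign.*

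*Proof.* **Step 1: the recurrence.** Write a state as $z=(\mathbf a_i,\mathbf b_i,\mathbf w_i)_{i=1,2}$. The states form a manifold of dimension 11. For consecutive states $z,z^+$, put $\mathbf v_i=T(\mathbf a_i^+,\mathbf b_i^+,\cdot)$ and consider the relations

$$T(\cdot,\mathbf b_i,\mathbf w_i)\in\mathbb R\mathbf a_i^+,\qquad T(\mathbf a_i^+,\cdot,\mathbf w_i)\in\mathbb R\mathbf b_i^+,\qquad\mathbf v_i\in\operatorname{span}W^+\qquad(i=1,2),\tag{6.1}$$

$$m_1\langle\mathbf v_1,\mathbf w_2^+\rangle=m_2\langle\mathbf v_2,\mathbf w_1^+\rangle.\tag{6.2}$$

Here $m_i=\langle\mathbf v_i,\mathbf w_i\rangle$ for (P), and $m_i=\langle\mathbf v_i,\mathbf w_i^+\rangle$ for (E). Projecting onto the relevant orthogonal complements turns these relations locally into 11 smooth equations. We first solve them, and then check that the solution is a run.

**Step 2: a cycle.** Choose unit vectors $\mathbf n_1,\mathbf n_2\in\mathbf e_0^\perp$ with inner product $\frac12$. Rotate both by a right angle in that plane to obtain $\mathbf q_1,\mathbf q_2$. Define $T_0$ by its slices $M_j=T_0(\cdot,\cdot,\mathbf e_j)$:

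$$M_0=\mathbf e_0\mathbf e_0^\top,\qquad M_j=\tfrac12(\mathbf e_0\mathbf q_j^\top+\mathbf q_j\mathbf e_0^\top)+\mathbf q_j\mathbf q_j^\top\quad(j=1,2).$$

Below, $\{j,l\}=\{1,2\}$. We have $\ker M_j=\mathbb R\mathbf n_j$ and $\mathbf n_j^\top M_l\mathbf n_j=\frac34$.

The triple $(\mathbf e_0,\mathbf e_0,\mathbf e_0)$ is a fixed point of the rank-one power sweep. The linearization $L$ of that sweep is

$$\delta\mathbf a^+=\delta\mathbf b^+=\tfrac12[\mathbf q_1,\mathbf q_2]\,\delta\mathbf w,\qquad\delta\mathbf w^+=\begin{bmatrix}1/2&1/4\\1/4&1/2\end{bmatrix}\delta\mathbf w,\tag{6.3}$$

where $\delta\mathbf w$ is written in the basis $\mathbf e_1,\mathbf e_2$. Its eigenvalues are $\frac34,\frac14,0,0,0,0$. By the implicit function theorem, the fixed point persists as $(\mathbf a_*,\mathbf b_*,\mathbf w_*)$ for $T$ near $T_0$.

On the unit circle of $\mathbf e_0^\perp$, the function $\det T_0(\cdot,\cdot,\mathbf w)$ has simple zeros at $\mathbf e_1,\mathbf e_2$, because $\operatorname{rank}M_j=2$ and $\mathbf n_j^\top M_l\mathbf n_j\ne0$. These persist as unit vectors $\mathbf w^j\perp\mathbf w_*$. The matrix $T(\cdot,\cdot,\mathbf w^j)$ has unit left and right null vectors $\mathbf a^j,\mathbf b^j$ near $\mathbf n_j$. Define

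$$z^j=(\mathbf a_*,\mathbf b_*,\mathbf w_*;\ \mathbf a^l,\mathbf b^j,\mathbf w^j).$$

The pair $(z^j,z^l)$ satisfies (6.1) and (6.2). Indeed, the two free contractions of the second term vanish. The vector $\mathbf v_2=T(\mathbf a^j,\mathbf b^l,\cdot)$ is orthogonal to $\mathbf w^1$ and $\mathbf w^2$, so it is a multiple of $\mathbf w_*$, and both sides of (6.2) are zero.

**Step 3: linearization.** Group the states as $Z_q=(z_{2q},z_{2q+1})$, in coordinates centered at $(z^1,z^2)$. Two consecutive copies of (6.1)–(6.2) give a recurrence as in Lemma 6.2. Its pencil $P_T(t)$ depends continuously on $T$.

At $T_0$, both factors on the right of (6.2) vanish on the cycle. So the linearizations of (6.2) and of (6.1) for $i=1$ involve only the six variables of the first term. They are equivalent to (6.3). Thus $P_{T_0}(t)$ is block triangular, and its first diagonal block has determinant a nonzero constant times $\det(L^2-tI)$.

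To examine the second block, set the variations of the first term to zero. In a step from $z^j$ to $z^l$, write $\delta\mathbf w_2=\theta\mathbf e_l$. The linearized equations are

$$M_j\delta\mathbf b_2+\theta M_l\mathbf n_j\in\mathbb R\mathbf n_j,\qquad M_j\delta\mathbf a_2^++\theta M_l\mathbf n_j\in\mathbb R\mathbf n_l,\qquad\mathbf n_l^\top M_j\delta\mathbf a_2^+=0 .$$

By the third equation, the vector in the second is orthogonal to $\mathbf n_l$, so it is zero. Pairing it with $\mathbf n_j$ gives $\theta=0$. Then $\delta\mathbf a_2^+\in\ker M_j\cap\mathbf n_j^\perp=\{0\}$. The first equation similarly gives $\delta\mathbf b_2=0$. Hence the second block is invertible for every real $t\ne0$.

It follows that $9/16$ is a simple root of $\det P_{T_0}$. In a suitably scaled null vector, the variations of $\mathbf w_1$ in the two states are $-(\mathbf e_1+\mathbf e_2)$ and $-\frac34(\mathbf e_1+\mathbf e_2)$. For $T$ near $T_0$ there is a real root $\kappa$ near $9/16$, with a nearby null vector. Lemma 6.2 gives a solution $(z_p)$ of (6.1)–(6.2) that approaches the cycle along this vector.

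Set

$$d_p:=\langle\mathbf w_{1,[p+1]},\mathbf w_{2,[p]}\rangle=\langle\mathbf w_{1,[p+1]}-\mathbf w_{1,[p]},\mathbf w_{2,[p]}\rangle .$$

The limits of $d_{2q}/(\varepsilon\kappa^q)$ and $d_{2q+1}/(\varepsilon\kappa^q)$ depend continuously on $T$. At $T_0$ they are $\frac14$ and $\frac3{16}$.

From now on let $\mathbf a_p,\mathbf b_p,\mathbf w_p$ denote the components of the second term of $z_p$. There is a neighborhood $\mathcal O$ of $T_0$, common to both rules, such that for $T\in\mathcal O$ and all large $p$:

- $d_p>0$ and $d_p/2\le d_{p+1}\le d_p$;
- $|\langle\mathbf w_{p+1},\mathbf w_p\rangle|\le\frac1{10}$;
- $\langle\mathbf a_{p+1},\mathbf a_p\rangle$ and $\langle\mathbf b_{p+1},\mathbf b_p\rangle$ lie in $[0.45,0.55]$;
- all intermediate and final weights of the first term exceed $\frac34$.

**Step 4: the open set.** Choose $0<\eta<1/30$ so small that the tensor obtained by adding $3\eta(I-\mathbf e_0\mathbf e_0^\top)$ to $M_0$ lies in $\mathcal O$. This tensor has the same cycle as $T_0$, and both numbers $T(\mathbf a^j,\mathbf b^l,\mathbf w_*)$ equal $3\eta/2$. Let $\mathcal U\subset\mathcal O$ be the nonempty open set where both numbers lie in $(\eta,2\eta)$. Fix $T\in\mathcal U$.

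**Step 5: the solution is a run.** Put

$$\alpha_p=T(\mathbf a_{p+1},\mathbf b_p,\mathbf w_p),\qquad\beta_p=T(\mathbf a_{p+1},\mathbf b_{p+1},\mathbf w_p),$$

$$\gamma_p=T(\mathbf a_{p+1},\mathbf b_{p+1},\mathbf w_{p+1}),\qquad\tau_p=T(\mathbf a_{p+1},\mathbf b_{p+1},\mathbf w_{1,[p+1]}).$$

For large $p$ we have $\eta<\tau_p<2\eta$. The relations (6.1) give the exact identities

$$\alpha_p=\langle\mathbf b_{p+1},\mathbf b_p\rangle\beta_p,\qquad\gamma_p=\langle\mathbf a_{p+2},\mathbf a_{p+1}\rangle\alpha_{p+1},\qquad\beta_p=\tau_pd_p+\langle\mathbf w_{p+1},\mathbf w_p\rangle\gamma_p .$$

Thus $\beta_p=\tau_pd_p+\chi_p\beta_{p+1}$ with $|\chi_p|\le\frac1{10}$. Since $\beta_p$ is bounded and $d_p$ decreases, iteration gives $|\beta_p-\tau_pd_p|\le2\eta d_p/9$. Consequently

$$\tfrac12\eta d_p\le\beta_p\le3\eta d_p,\qquad\alpha_p>0,\qquad\gamma_p\ge\tfrac15\beta_{p+1}\ge\tfrac1{60}\beta_p>0 .$$

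All free contractions in (6.1) are therefore positive multiples of the new components, as Algorithm 1 requires.

Let $\lambda_1$ be the new weight of the first term. By (6.1) and (6.2),

$$V_{p+1}\operatorname{diag}(m_1,m_2)=W_{p+1}S,\qquad S=\begin{bmatrix}m_1\lambda_1&m_2\tau_p\\m_2\tau_p&m_2\gamma_p\end{bmatrix}.$$

Here $m_2$ is $\beta_p$ or $\gamma_p$, so $0<m_2\le60\gamma_p$. Since $m_1\lambda_1>\frac12$,

$$\det S\ge m_2\gamma_p\big(\tfrac12-240\eta^2\big)>0 .$$

Hence $S$ is positive definite and $V_{p+1}$ has rank two.

Under (P), this shows that $W_{p+1}$ is the unique polar factor. Under (E), (6.1) and (6.2) say that the columns of $W_{p+1}$ are eigenvectors of $H$ spanning its range. The first has eigenvalue $\lambda_1^2-\tau_p^2>0$, and both weights are positive. By Lemma 2.1, $W_{p+1}$ is the outcome of (E).

A tail of $(z_p)$ is therefore a regular run. Its even and odd subsequences tend to $z^1$ and $z^2$, whose second terms have nonparallel components in all three modes. ∎

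## 7. Conclusion

With one orthonormal factor, the polar version of the high-order power method needs no regularization for its weighted free factors to converge, whatever the tensor and the starting point. For generic tensors the approximants converge under both updates. They converge R-linearly under (1.2), and for regular rank-two runs in every format. The counterexamples show that convergence of the approximants does not extend to all tensors, and that a term of vanishing weight can have divergent components on an open set of tensors.

Two questions remain open. We have not proved a generic linear rate for $r\ge3$ outside (1.2) and the range of Remark 5.6. The starting points in Theorem 6.3 are specially chosen, and we have not decided whether all components converge for a generic tensor from almost every starting point.
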